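\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\rank}{\operatorname{rank}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]

\title{Bounded Memory Amplifies Estimation Error by $d^{1/2-o(1)}$\\ in Partially Observable Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear contextual bandit that acts on estimated contexts pays for the estimation error in regret. Zeng, Bhatt, Koppel and Ganesh give a recursive algorithm whose regret bound multiplies the cumulative error by roughly $\sqrt d$, where $d$ is the context dimension. We show that this factor is the price of not storing the history.
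(i) We prove, with no complexity assumption, that every learner with $\mathrm{poly}(d,\ln T)$ bits of memory and leading regret term $\mathrm{poly}(d,\ln T)\sqrt T$ must multiply the error by $d^{1/2-\eta}$, for each $\eta>0$. This holds with two arms, i.i.d.\ bounded contexts, one hidden coordinate and a horizon polynomial in $d$. A learner that stores the history achieves the factor $2$.
(ii) We check that the hard instances satisfy the three assumptions of the earlier bound.
(iii) We certify that the exponent $1/2$ is exact, with a learner that uses $\tilde O(d^2)$ bits per arm.
\end{abstract}

\section{Introduction}

This paper asks how much of the error in an estimated context a bandit algorithm must turn into regret. Think of a trading desk that chooses between two strategies using an imperfect reconstruction of the market state. If it keeps running statistics instead of a full record, does it become more sensitive to the imperfections?

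The question comes from Zeng, Bhatt, Koppel and Ganesh \cite{zeng}. Their latent context $x_t\in\mathbb R^d$, observation $y_t$ and reward $r_t$ follow
\begin{equation}\label{eq:model}
x_{t+1}=Dx_t+\epsilon_t,\qquad y_t=Ax_t+n_t,\qquad r_t=\langle x_t,\mu_{a_t}\rangle+\omega_t,
\end{equation}
where $a_t\in\Acal=\{1,\dots,K\}$ is the chosen arm. Their pipeline, \texttt{EMKF-Bandit}, passes an estimate $\hat x_t$ to Thompson sampling. With $\varepsilon_t=x_t-\hat x_t$, their Theorem~1 states that the regret against the best arms for the true contexts satisfies
\begin{equation}\label{eq:source}
\Rcal(T)\le \tilde O\big(d^{3/2}\sqrt T\big)+O\big(\sqrt{d\ln T}\big)\sum_{t=1}^T\|\varepsilon_t\| .
\end{equation}
The theorem is formulated for bounded contexts and arbitrary estimates, and its proof does not use the dynamics.

The pipeline is deliberately recursive. It forgoes smoothing and keeps only a few matrices, so that the cost of a round does not grow with time. We show that this design choice forces the factor $\sqrt d$ in \eqref{eq:source}, whichever filter and bandit algorithm are used.\\

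\noindent\textbf{Main Contributions}: Our main result, Theorem~\ref{thm:lower}, is a regret lower bound for all learners that carry at most $S$ bits from one round to the next. Computation within a round is unlimited. For a fixed number of arms and a leading term $\mathrm{poly}(d,\ln T)\sqrt T$, the coefficient of $\sum_t\|\varepsilon_t\|$ behaves as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Memory & Coefficient & \\ \hline
the whole history & at most $2$ & Proposition~\ref{prop:exp4}\\
$\mathrm{poly}(d,\ln T)$ bits & at least $d^{1/2-o(1)}$ & Theorem~\ref{thm:lower}, Corollary~\ref{cor:main}\\
$\tilde O(d^2)$ bits & $O(\sqrt{d\ln T}\,\ln\ln T)$ & Theorem~\ref{thm:upper}\\ \hline
\end{tabular}
\end{center}
The middle row already applies at horizons with $\ln T=\mathrm{polylog}(d)$, so logarithmic factors in $T$ cannot absorb it. The other two rows are supporting results built from known ingredients. The main step is to construct a reward function that is very close in mean absolute value to a linear function of $\hat x_t$, although all its Fourier coefficients are tiny.\\

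\noindent\textbf{Most Relevant Works}: A context error acts as a reward corruption that is fixed before the arm is drawn. For linear bandits with a fixed action set and a known budget $C$ of such corruption, Liu et al.\ \cite{liu} obtain regret $\tilde O(d\sqrt T+\sqrt d\,C)$. He et al.\ \cite{he} obtain $\tilde O(d\sqrt T+dC)$ for changing action sets and action-dependent corruption. The familiar $\sqrt d$ lower bounds \cite{du,lsw} hide a good action among very many nearly orthogonal ones. No purely statistical argument can give such a bound for two arms, by Proposition~\ref{prop:exp4}.

The way the error is measured also matters. Reductions to online regression \cite{fr,fgmz} pay only $O(\sqrt K)$ times the larger quantity $(T\sum_t\|\varepsilon_t\|^2)^{1/2}$. Our result concerns the plain sum that appears in \eqref{eq:source}. We know of no earlier memory lower bound on its coefficient.

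On the technical side, the closest work is that of Dagan and Shamir \cite{ds}, who prove memory--sample trade-offs for detecting weak correlations. Like them, we cut the stream into blocks that communicate only through the memory state. Their theorem needs nearly uncorrelated alternatives and is governed by a uniform bound on the likelihood ratios. Our alternatives are correlated and sharply peaked, so we give a direct argument. It is based on the bound of Barnes, Han and \"Ozg\"ur \cite{bho} for the Fisher information of a quantized sample.\\

\noindent\textbf{Other Related Literature}: Memory lower bounds are known for parities and related problems \cite{raz,grt}, including noisy versions \cite{gklr,noisy}, and for linear regression \cite{ssv,dks}. The regression bounds concern memory below $d^2$. Ours applies at every polynomial memory size, where least squares is available.

Our construction uses two classical ideas. One is to isolate a Fourier level by a signed combination of noise distributions, as M\'ela does with Riesz products \cite{mela}. The other is to replace the hypercube by a much smaller space of matrices with rank-one noise \cite{delsarte}, in the spirit of the short code \cite{short}. The second is what makes the horizon polynomial.

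\section{Bounded-Memory Framework}

An \emph{instance} consists of parameters $\mu_1,\dots,\mu_K\in\mathbb R^d$ and a random sequence $(x_t,\hat x_t)_{t\le T}$. The reward noises $\omega_t$ are i.i.d.\ $N(0,1)$. The sequence, the noises and the learner's randomness are mutually independent. In round $t$ the learner sees $\hat x_t$, selects $a_t$ and receives $r_t$ as in \eqref{eq:model}. It knows $d$, $K$ and $T\ge16$. We first describe what can be done when storage is free.

\subsection{Unrestricted Memory}\label{sec:exp4}

Take a $1/T$-net of the unit ball with at most $(3T)^d$ points. Every $K$-tuple $(\theta_a)$ of net points defines a policy $\hat x\mapsto\arg\max_a\langle\hat x,\theta_a\rangle$. Run EXP4 \cite{exp4} over these policies, with rewards clipped at $\pm(1+\sqrt{2\ln T})$. The weights need not be stored, since they can be recomputed from the history.

\subsection{Restricted Memory}

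An \emph{$S$-bit learner}, $S\ge1$, has a state $W_t\in\{0,1\}^S$ with $W_0$ fixed. The arm $a_t$ is a function of $(W_{t-1},\hat x_t)$, and $W_t$ is a function of $(W_{t-1},\hat x_t,r_t)$. These functions are arbitrary measurable maps. They may depend on $t$ and on a random seed of unlimited length. For example, \texttt{EMKF-Bandit} with its recursive updates, run at polynomial bit precision, is an $S$-bit learner with $S=\mathrm{poly}(K,d,\ln T)$.

Algorithm~\ref{alg:main} is the learner we use to show tightness. It combines the uncertainty weights of \cite{he}, the nested elimination of \cite{auer} and the randomly sampled layers of \cite{lmp}. Its parameters are
\begin{gather*}
L=\lfloor\log_2\log_2T\rfloor,\qquad \Lambda=2d\ln(1+T),\qquad \kappa=1+\sqrt{2\ln(KLT)+\Lambda},\\
p_j=2^{-2^{L-j}},\qquad n_j=p_jT/K,\qquad \rho_j=\sqrt{\Lambda/(1+n_j)}\qquad(0\le j<L),
\end{gather*}
and $p_L=1-\sum_{j<L}p_j$. To keep the state finite, we round each coordinate of $\hat x_t$ toward zero to a multiple of $1/(dT)$, obtaining $\tilde x_t$. We clip $r_t$ to $[-T-1,T+1]$ and round it toward zero to a multiple of $1/T$, obtaining $\tilde r_t$.

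\begin{algorithm}[ht]
\caption{Layered weighted regression}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} $V_{j,a}=I$ and $f_{j,a}=0$ for $0\le j<L$, $a\in\Acal$
\FOR{$t=1,\dots,T$}
\STATE Set $\Acal_0=\Acal$
\FOR{$j=0,\dots,L-1$}
\STATE Set $\hat r_{j,a}=\tilde x_t^\top V_{j,a}^{-1}f_{j,a}$ and $b_{j,a}=\|\tilde x_t\|_{V_{j,a}^{-1}}$ for $a\in\Acal_j$
\STATE Set $\Acal_{j+1}=\{a\in\Acal_j:\ \hat r_{j,a}+\kappa b_{j,a}\ge\max_{a'\in\Acal_j}(\hat r_{j,a'}-\kappa b_{j,a'})\}$
\ENDFOR
\STATE Independently draw $J\sim(p_0,\dots,p_L)$ and $U$ uniform on $\Acal$
\STATE Play $U$ if $U\in\Acal_J$, and the first arm of $\Acal_J$ otherwise
\IF{$U\in\Acal_J$ and $J<L$}
\STATE Let $w$ be the largest of $1,\frac12,\frac14,\dots$ with $w\,b_{J,U}\le\rho_J$
\STATE Add $w\tilde x_t\tilde x_t^\top$ to $V_{J,U}$ and $w\tilde x_t\tilde r_t$ to $f_{J,U}$
\ENDIF
\ENDFOR
\end{algorithmic}
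\end{algorithm}

\section{Regret Analysis}

The regret and the expected cumulative estimation error are
\[
\Rcal(T)=\sum_{t=1}^T\Big(\max_a\langle x_t,\mu_a\rangle-\langle x_t,\mu_{a_t}\rangle\Big),\qquad \Ecal=\E\sum_{t=1}^T\|\varepsilon_t\|.
\]
All instances satisfy the first two assumptions of \cite{zeng}, with unit constants.
\begin{itemize}
\item[\textbf{A1}] $\|\mu_a\|\le1$ for every arm $a$.
\item[\textbf{A2}] $\|x_t\|\le1$ and $\|\hat x_t\|\le1$ for every $t$.
\end{itemize}
Their third assumption concerns the run of a particular algorithm. We do not impose it, but we verify it for the hard instances in Section~\ref{sec:hard}.

\begin{proposition}\label{prop:exp4}
The learner of Section~\ref{sec:exp4} has $\E\Rcal(T)\le O(K\sqrt{dT}\ln T)+2\Ecal$.
\end{proposition}

\begin{thm}\label{thm:lower}
Let $q\ge2$ be a power of two and let $2\le\ell<m$ be integers. Suppose that
\[
d\ge q^{2m},\qquad T\ge q^{8m^2},\qquad 0<C\le\tfrac15\,q^{\ell^2/2}\sqrt{T/S}.
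\]
For every $S$-bit learner there is a two-armed instance with i.i.d.\ pairs $(x_t,\hat x_t)$ on which
\[
\Ecal\le C\qquad\text{and}\qquad \E\Rcal(T)\ge\frac{q^{m-\ell}}{512}\,C .
\]
\end{thm}

Raising $\ell$ costs a factor $q^{\ell}$ in the conclusion but admits $q^{\ell^2}$ times as much memory. Taking $\ell$ to be a small fraction of $m$ gives the following.

\begin{cor}\label{cor:main}
Let $\alpha\ge1$ and $\beta\ge0$. Suppose an $S$-bit learner satisfies $\E\Rcal(T)\le\alpha\sqrt T+\beta\Ecal$ on all two-armed i.i.d.\ instances with dimension $d$ and horizon $T$.
\begin{itemize}
\item[(a)] Fix $\eta\in(0,\frac12)$ and an integer $m\ge3/\eta$, and let $d$ be large enough. If $T\ge d^{4m}$ and $\alpha,S\le d^{\eta^2m/8}$, then $\beta\ge d^{1/2-\eta}$.
\item[(b)] If $T\ge d^{2\log_2d}$, then $\beta+1\ge2^{-11-\sqrt{\log_2(25\alpha^2S)}}\sqrt d$.
\end{itemize}
\end{cor}

At $T=d^{4m}$, part (a) allows $\alpha$ and $S$ to be as large as $T^{\eta^2/32}$. Since $m$ is arbitrary, no learner with $\alpha,S\le\mathrm{poly}(d,\ln T)$ can replace the coefficient in \eqref{eq:source} by $d^{0.49}\,\mathrm{polylog}(T)$. The same goes for high-probability bounds with polylogarithmic dependence on $1/\delta$, by taking $\delta=1/T$.

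The bound \eqref{eq:source} does not itself show that the exponent $1/2$ is attained. Its $O(\cdot)$ hides the square root of a coverage constant, and that constant is at least $d$ (Section~\ref{sec:hard}). We therefore supply a matching upper bound.

\begin{thm}\label{thm:upper}
Algorithm~\ref{alg:main} is an $S$-bit learner with $S=O(Kd^2\ln(dT)\ln\ln T)$. On every instance,
\[
\E\Rcal(T)\le O\Big(\big(K^2d\sqrt T\ln(KT)+K\sqrt{d\ln T}\;\Ecal\big)\ln\ln T\Big).
\]
\end{thm}

The lower bound has three limits. It restricts memory, and says nothing about polynomial-time learners that keep all their data. Its horizon is a polynomial of high degree. Finally, its process noise is bounded, as \textbf{A2} requires, and hence not Gaussian. It determines how far a theorem with the hypotheses of \eqref{eq:source} can be improved, and leaves room for analyses that exploit Gaussian contexts.

\section{Hard Instances}\label{sec:hard}

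\noindent\textbf{The reward function.} Let $G=\mathbb F_q^{m\times m}$ with the uniform probability measure. Its characters are
\[
\chi_H(z)=(-1)^{\operatorname{Tr}(\sum_{i,j}H_{ij}z_{ij})},\qquad H\in G,
\]
where $\operatorname{Tr}:\mathbb F_q\to\mathbb F_2$ is the field trace. For $f:G\to\mathbb R$, write $\hat f(H)=\E_z[f(z)\chi_H(z)]$ and $\|f\|_1=\E_z|f(z)|$.

Let $\nu_j$ be the density of $\sum_{i=1}^ju_iv_i^\top$, where the $u_i,v_i$ are independent and uniform in $\mathbb F_q^m$. For $j=0$ this is the density of the point mass at $0$. Define
\begin{gather*}
\pi(y)=(y-1)\prod_{i=2}^{\ell}(y-q^{-i})=\sum_{j=0}^{\ell}\pi_jy^j,\\
c=\sum_{j=0}^{\ell}\pi_j\nu_j,\qquad h=\pi(1/q)\sum_{\rank H=1}\chi_H,\qquad F=h-c.
\end{gather*}
The function $h$ will be the part of the reward that is linear in $\hat x_t$, and $c$ will come from the hidden coordinate. Although $c$ is much smaller than $h$ on average, it cancels every nonzero Fourier coefficient of $h$ and creates only tiny new ones.\\

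\noindent\textbf{The instances.} Let $N=(q^m-1)^2/(q-1)$ be the number of rank-one matrices, so that $d-N\ge4$. Index the first $N$ coordinates of $\mathbb R^d$ by these matrices. Put $\gamma=C/(4T)$.

There is one instance for each $\phi\in G$. The arms are labelled $a=\pm1$, and $\mu_a=a\mu$, where
\[
\mu=2\gamma\sqrt N\,\pi(1/q)\sum_{\rank H=1}\chi_H(\phi)\,e_H+\tfrac12e_d .
\]
In each round we independently draw a uniform $z_t\in G$, a uniform sign $s_t$, and one of two equally likely types.
\begin{itemize}
\item In a round of \emph{type I},
\[
\hat x_t=\frac{s_t}{2\sqrt N}\sum_{\rank H=1}\chi_H(z_t)\,e_H,\qquad x_t=\hat x_t-2\gamma s_t\,c(z_t+\phi)\,e_d .
\]
\item In a round of \emph{type II}, $x_t=\hat x_t$ and the first $N$ coordinates are zero. The remaining ones are $(\tau_1,\dots,\tau_{d-N-1},\tau_1\tau_2\tau_3)/(2\sqrt{d-N})$, with fresh uniform signs $\tau_i$.
\end{itemize}
This is model \eqref{eq:model} with $D=0$, $n_t=0$, centered bounded process noise, and $y_t$ equal to the first $d-1$ coordinates of $x_t$. The vectors $y_t$ and $\hat x_t$ determine each other by a rule that does not involve $\phi$. So Theorem~\ref{thm:lower} also covers learners that run their own filter on the observations and rewards.\\

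\noindent\textbf{Coverage.} Let $\hat B_a(t)=I+\sum_{i<t}\hat x_i\hat x_i^\top\mathbf 1(a_i=a)$. Assumption \textbf{A3} of \cite{zeng} asks that at each time $t$, with probability at least $1-\delta/(2t^2)$, we have $\|\hat B_a^{-1}(t)\|\le b^\delta/t$ for all $a$. Taking traces gives $Kdt/b^\delta\le Kd+t$ under \textbf{A2}, so $b^\delta\ge Kd/2$ once $T\ge Kd$. The rounds of type II are there only to make our instances nearly as well covered as possible.

\begin{proposition}\label{prop:coverage}
On each hard instance, the Thompson sampling step of \cite{zeng}, applied to the estimates $\hat x_t$, satisfies \textbf{A3} with $b^\delta=O(d\ln(d/\delta))$.
\end{proposition}

\newpage
\appendix
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{Preliminaries}

The proof of Theorem~\ref{thm:lower} uses only standard facts such as Pinsker's inequality and the chain rule for relative entropy. The supporting results use the following three lemmas.

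\begin{lemma}[\cite{aps}, Theorem 1]\label{lem:aps}
Let $X_t\in\mathbb R^d$ be predictable, and let $\eta_t$ be adapted and conditionally $1$-sub-Gaussian. Put $V_t=I+\sum_{i\le t}X_iX_i^\top$. With probability at least $1-\delta$, for all $t$,
\[
\Big\|\sum_{i\le t}\eta_iX_i\Big\|_{V_t^{-1}}^2\le2\ln(1/\delta)+\ln\det V_t .
\]
\end{lemma}

\begin{lemma}[\cite{book}, Theorem 18.1]\label{lem:exp4}
For any fixed sequence of reward vectors in $[0,1]^K$ and advice from $M$ experts, suitably tuned EXP4 has expected regret at most $\sqrt{2TK\ln M}$ against the best expert.
\end{lemma}

\begin{lemma}[\cite{tropp}, Theorem 3.1]\label{lem:tropp}
Let $X_1,\dots,X_t$ be adapted $d\times d$ matrices with $0\preceq X_i\preceq I$. If $\sum_i\E_{i-1}X_i\succeq\lambda I$ almost surely, then $\Pb\big(\lambda_{\min}(\sum_iX_i)\le\lambda/2\big)\le de^{-\lambda/8}$.
\end{lemma}

\section{Proof of Theorem~\ref{thm:lower}}

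Throughout, $\E_\phi$ denotes the average over a uniform $\phi\in G$. We have $|G|=q^{m^2}$ and $T\ge|G|^8$. The bound on $C$ therefore gives
\begin{equation}\label{eq:gamma}
T\gamma^2\le\frac{q^{\ell^2}}{400S}\le\frac{|G|}{400},\qquad \gamma^2\le\frac{1}{400|G|^7}.
\end{equation}

\subsection{Spectrum of the Reward Function}

\begin{proposition}\label{prop:F}
The functions of Section~\ref{sec:hard} satisfy:
\begin{itemize}
\item[(a)] $\|c\|_1\le4$, $\|c\|_\infty\le4|G|$ and $\|F\|_\infty\le5|G|$;
\item[(b)] $\hat F(0)=0$, and $|\hat F(H)|\le q^{-\ell^2/2}$ for all $H$;
\item[(c)] $\|F\|_1\ge q^{m-\ell}/32$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Each $\nu_j$ has $\|\nu_j\|_1=1$ and $\|\nu_j\|_\infty\le|G|$. Moreover,
\[
\sum_j|\pi_j|\le2\prod_{i\ge2}(1+2^{-i})\le2e^{1/2}<4 .
\]
Since $|\pi(1/q)|\le1$, we also have $\|h\|_\infty\le N\le|G|$.

(b) For fixed $v$, the average of $\chi_H(uv^\top)=(-1)^{\operatorname{Tr}(u^\top Hv)}$ over $u$ is $\mathbf 1(Hv=0)$. Averaging over $v$ gives $q^{-\rank H}$. Hence
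\[
\hat\nu_j(H)=q^{-j\rank H},\qquad \hat c(H)=\pi(q^{-\rank H}).
\]
For $H$ of rank one, $\hat c(H)=\hat h(H)$. For every other $H$ of rank at most $\ell$, both coefficients vanish. For larger ranks, $\hat h(H)=0$ and $0<q^{-\rank H}<q^{-\ell}$, so
\[
|\hat F(H)|\le q^{-(2+\dots+\ell)}=q^{1-\ell(\ell+1)/2}\le q^{-\ell^2/2}.
\]

(c) We use $\prod_{i\ge1}(1-2^{-i})>1/4$. First,
\[
|\pi(1/q)|=(1-1/q)\,q^{1-\ell}\prod_{i=1}^{\ell-1}(1-q^{-i})\ge q^{1-\ell}/8 .
\]
Let $z$ be invertible. Then $c(z)=0$, because $c$ is supported on matrices of rank at most $\ell<m$. Each rank-one matrix equals $uv^\top$ for exactly $q-1$ pairs $(u,v)$, and $zv\ne0$ whenever $v\neq0$. Thus
\[
\sum_{\rank H=1}\chi_H(z)=\frac1{q-1}\sum_{v\ne0}\sum_{u\ne0}(-1)^{\operatorname{Tr}(u^\top zv)}=-\frac{q^m-1}{q-1}.
\]
It follows that $|F(z)|\ge q^{m-\ell}/8$. The invertible matrices have measure $\prod_{i=1}^m(1-q^{-i})>1/4$.
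\end{proof}

By part (a) and \eqref{eq:gamma},
\[
\|\hat x_t\|=\tfrac12,\qquad \|x_t\|^2\le\tfrac14+64\gamma^2|G|^2\le1,\qquad \|\mu\|^2\le\tfrac14+4\gamma^2N^2\le1,
\]
so \textbf{A1} and \textbf{A2} hold. Also $\E\|\varepsilon_t\|=\gamma\|c\|_1\le4\gamma$, which gives $\Ecal\le C$. The mean reward of arm $a$ is
\begin{equation}\label{eq:mean}
a\,s_t\gamma F(z_t+\phi)\quad\text{in type I},\qquad\qquad a\,\langle\hat x_t,e_d\rangle/2\quad\text{in type II}.
\end{equation}

\subsection{Information Retained from One Block}

We next bound what $S$ bits can record about a small Gaussian shift in an unknown direction. Inequality \eqref{eq:score} below is the argument of \cite{bho}. The rest of the proof controls the nonlinear terms.

\begin{proposition}\label{prop:block}
Let the vectors $u_\phi\in\mathbb R^n$ satisfy $\E_\phi u_\phi u_\phi^\top\preceq\lambda I$ and $\|u_\phi\|^2\le\bar v\le1/2$. Let $g:\mathbb R^n\to\{0,1\}^S$ be measurable. Write $Q_{\mathrm{null}}$ and $Q_\phi$ for the laws of $g(Y)$ when $Y\sim N(0,I)$ and $Y\sim N(u_\phi,I)$. Then
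\[
\E_\phi\KL(Q_{\mathrm{null}}\,\|\,Q_\phi)\le5\lambda S+5\bar v^2 .
\]
\end{proposition}

\begin{proof}
All expectations over $Y$ are under $N(0,I)$. Put $\bar Y=\E[Y\mid g(Y)]$. If $E$ is an event of positive probability and $y=\E[Y\mid E]$, Jensen's inequality gives
\[
e^{\|y\|^2}\le\E[e^{\langle y,Y\rangle}\mid E]\le e^{\|y\|^2/2}/\Pb(E).
\]
Hence $\|y\|^2\le2\ln(1/\Pb(E))$. The entropy of $g(Y)$ is at most $S\ln2$, so averaging over its values gives
\begin{equation}\label{eq:score}
\E\|\bar Y\|^2\le2S\ln2 .
\end{equation}

Fix $\phi$, and write $u=u_\phi$ and $v=\|u\|^2$. The likelihood ratios of $Y$ and $g(Y)$ are $Z=e^{\langle u,Y\rangle-v/2}$ and $\bar Z=\E[Z\mid g(Y)]$. For $w>0$ let $\psi(w)=w-2+1/w$. This function is nonnegative and convex, so $\psi^2$ is convex. It also satisfies
\[
w-1-\ln w\le\psi(w)=(w-1)^2+(1-w)\psi(w)\le\tfrac32(w-1)^2+\tfrac12\psi(w)^2 .
\]
Using $\E\bar Z=1$ and conditional Jensen,
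\[
\KL(Q_{\mathrm{null}}\,\|\,Q_\phi)=\E[\bar Z-1-\ln\bar Z]\le\tfrac32\E(\bar Z-1)^2+\tfrac12\E\psi(Z)^2 .
\]
We have $\E Z^p=e^{p(p-1)v/2}$ and $\E[Z\langle u,Y\rangle]=v$. Since $v\le1/2$, these give
\[
\E\psi(Z)^2=(e^v-1)^2(e^v+2)\le6.2v^2,\qquad \E(Z-1-\langle u,Y\rangle)^2=e^v-1-v\le0.6v^2 .
\]
Conditional expectation is a contraction in $L^2$, so $\E(\bar Z-1)^2\le2\E\langle u,\bar Y\rangle^2+1.2v^2$. Therefore
\[
\KL(Q_{\mathrm{null}}\,\|\,Q_\phi)\le3\E\langle u_\phi,\bar Y\rangle^2+5\bar v^2 .
\]
The vector $\bar Y$ does not depend on $\phi$. By \eqref{eq:score}, the first term averages to at most $6\lambda S\ln2\le5\lambda S$.
\end{proof}

\subsection{Information Retained from the Stream}

Fix the learner's seed. Define a \emph{null experiment} with the same law of $(\hat x_t)$ and the same rewards in rounds of type II, but with mean reward zero in rounds of type I. By \eqref{eq:mean}, it does not depend on $\phi$. Let $P^t_{\mathrm{null}}$ and $P^t_\phi$ be the laws of $W_t$ in the null experiment and in instance $\phi$.

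\begin{proposition}\label{prop:stream}
For every $t\le T$, we have $\E_\phi\operatorname{TV}(P^t_{\mathrm{null}},P^t_\phi)\le1/4$.
\end{proposition}

\begin{proof}
Let $\xi$ collect the types, the matrices $z_i$ and all signs. Its law is the same in every experiment. Put
\[
u_{\phi,i}=\gamma F(z_i+\phi)\,\mathbf 1(\text{round $i$ has type I}).
\]
Given $\xi$, let the $Y_i$ be independent, with law $N(u_{\phi,i},1)$ in instance $\phi$ and $N(0,1)$ in the null experiment. Since the noise is symmetric, we may generate the rewards as
\[
r_i=a_is_iY_i\quad\text{in type I},\qquad\qquad r_i=a_i\langle\hat x_i,e_d\rangle/2+Y_i\quad\text{in type II}.
\]

Split the first $t$ rounds into at most $2T/n$ consecutive blocks of length at most $n=|G|^2$. Given $\xi$ and the state at the start of a block, the state at its end is a function of that block's $Y_i$. This function does not depend on $\phi$. We check the hypotheses of Proposition~\ref{prop:block} for the restriction $u_\phi$ of $(u_{\phi,i})$ to the block.

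By Proposition~\ref{prop:F}(a) and \eqref{eq:gamma}, we may take $\bar v=25\gamma^2|G|^4\le1/2$. Let $N_z$ count the rounds of the block with $z_i=z$. For any vector $w$, with sums over the type I rounds $i$ of the block, Parseval's identity and Proposition~\ref{prop:F}(b) give
\begin{align*}
\E_\phi\langle w,u_\phi\rangle^2&=\gamma^2\sum_H\hat F(H)^2\Big(\sum_iw_i\chi_H(z_i)\Big)^2\\
&\le\gamma^2q^{-\ell^2}|G|\sum_z\Big(\sum_{i:z_i=z}w_i\Big)^2\le\gamma^2q^{-\ell^2}|G|\,\max_zN_z\,\|w\|^2 .
\end{align*}
So we may take $\lambda=\gamma^2q^{-\ell^2}|G|\max_zN_z$. Since
\[
\E\max_zN_z\le\frac n{|G|}+\Big(\sum_z\operatorname{Var}N_z\Big)^{1/2}\le2|G|,
\]
we have $\E\lambda\le2n\gamma^2q^{-\ell^2}$.

Apply the chain rule to $\xi$ and the states at the ends of the blocks, with the null law as the first argument. Each conditional divergence is then averaged over $\xi$ and the earlier states \emph{under the null law}. That law does not involve $\phi$, so $\E_\phi$ can be moved inside and Proposition~\ref{prop:block} applies. By data processing and \eqref{eq:gamma},
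\begin{align*}
\E_\phi\KL(P^t_{\mathrm{null}}\,\|\,P^t_\phi)&\le\frac{2T}n\Big(10n\gamma^2q^{-\ell^2}S+3125\gamma^4|G|^8\Big)\\
&=20\,T\gamma^2q^{-\ell^2}S+6250\,(T\gamma^2)^2\frac{|G|^6}T\le\frac{20}{400}+\frac{6250}{400^2}<\frac18 .
\end{align*}
Pinsker's and Jensen's inequalities finish the proof.
\end{proof}

\subsection{Total Regret Bound}

Keep the seed fixed and consider round $t$. For a state $W$, let $\Psi_\phi(W)$ be the average of $a_ts_tF(z_t+\phi)$ over $(z_t,s_t)$ when the round has type I and $W_{t-1}=W$. Then $|\Psi_\phi(W)|\le\|F\|_1$. The arm $a_t$ is a function of $(W,z_t,s_t)$ alone and $\hat F(0)=0$, so $\E_\phi\Psi_\phi(W)=0$ for every $W$. By Proposition~\ref{prop:stream},
\[
\E_\phi\int\Psi_\phi\,dP_\phi^{t-1}\le\int\E_\phi\Psi_\phi\,dP_{\mathrm{null}}^{t-1}+2\|F\|_1\cdot\tfrac14=\tfrac12\|F\|_1 .
\]
The draws in round $t$ are independent of $W_{t-1}$, and rounds of type II have nonnegative regret. By \eqref{eq:mean}, the expected regret of round $t$, averaged over $\phi$, is thus at least
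\[
\tfrac12\gamma\big(\|F\|_1-\tfrac12\|F\|_1\big)=\tfrac14\gamma\|F\|_1 .
\]
Sum over $t$ and average over the seed. By Proposition~\ref{prop:F}(c), some $\phi$ satisfies
\[
\E\Rcal(T)\ge\frac{T\gamma}4\cdot\frac{q^{m-\ell}}{32}=\frac{q^{m-\ell}}{512}\,C .
\]
This proves Theorem~\ref{thm:lower}.\qed

\begin{proof}[Proof of Corollary~\ref{cor:main}]
If $25\alpha^2S\le q^{\ell^2}$, we may take $C=\alpha\sqrt T$ in Theorem~\ref{thm:lower}. The learner's guarantee then gives
\begin{equation}\label{eq:beta}
\beta+1\ge q^{m-\ell}/512 .
\end{equation}

(a) Let $q$ be the largest power of two with $q^{2m}\le d$, so that $q>d^{1/(2m)}/2$. Let $\ell=\lceil\eta m\rceil$. Then $3\le\ell<m$ and $T\ge d^{4m}\ge q^{8m^2}$. For large $d$,
\[
q^{\ell^2}\ge2^{-m^2}d^{\eta^2m/2}\ge25d^{3\eta^2m/8}\ge25\alpha^2S .
\]
Also $q^{m-\ell}\ge2^{-m}d^{1/2-\eta/2-1/(2m)}\ge2^{-m}d^{1/2-2\eta/3}$. The claim follows from \eqref{eq:beta}.

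(b) Take $q=2$, $m=\lfloor\frac12\log_2d\rfloor$ and $\ell=\lceil\sqrt{\log_2(25\alpha^2S)}\rceil\ge3$. The claimed lower bound is at most $2^{m-\ell}/512$. It is trivial if $\ell\ge m$, and follows from \eqref{eq:beta} otherwise.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

The rounded reward can be written as $\tilde r_t=\langle\tilde x_t,\mu_{a_t}\rangle+\omega_t+\zeta_t$, where
\[
|\zeta_t|\le\bar\zeta_t:=\|\varepsilon_t\|+2/T+(|\omega_t|-T)_+,\qquad \sum_t\E\bar\zeta_t\le\Ecal+3 .
\]
The layer probabilities satisfy $p_0\le T^{-1/2}$. For $j<L$ they also satisfy $p_j\ge1/T$ and $p_{j+1}\le2\sqrt{p_j}$. We write $(J_t,U_t)$ for the draws of round $t$.

\subsection{Deviation of One Regression}

Fix a pair $(j,a)$ and put $\rho=\rho_j$. In this subsection only, index its updates by $i=1,\dots,\tau$. Let $V_i$ be the matrix after update $i$. The width and the bias of the prediction made just before update $i$ are
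\[
b_i=\|\tilde x_i\|_{V_{i-1}^{-1}},\qquad g_i=\tilde x_i^\top V_{i-1}^{-1}\sum_{k<i}w_k\tilde x_k\zeta_k .
\]

\begin{proposition}\label{prop:reg}
On every sample path,
\[
\sum_ib_i\le\rho\tau+2\Lambda/\rho,\qquad \sum_i|g_i|\le\sqrt{2\rho^2\tau+8\Lambda}\;\sum_k|\zeta_k| .
\]
\end{proposition}

\begin{proof}
Let $u_i=w_ib_i^2\le1$. Then $\sum_iu_i\le2\sum_i\ln(1+u_i)=2\ln\det V_\tau\le\Lambda$. If $w_i=1$, then $b_i\le\rho$. If $w_i<1$, then $w_ib_i>\rho/2$, so $b_i\le2u_i/\rho$ and $1/w_i\le4u_i/\rho^2$. This proves the first bound and shows that $\sum_i1/w_i\le\tau+4\Lambda/\rho^2$.

Fix $k$ and let $v=w_k\tilde x_k$. By the Sherman--Morrison formula,
\[
v^\top V_{i-1}^{-1}v-v^\top V_i^{-1}v=\frac{w_i(\tilde x_i^\top V_{i-1}^{-1}v)^2}{1+u_i}.
\]
Summing over $i>k$ gives
\[
\sum_{i>k}w_i(\tilde x_i^\top V_{i-1}^{-1}v)^2\le2v^\top V_k^{-1}v\le2w_k^2b_k^2\le2\rho^2 .
\]
By Cauchy--Schwarz, $\sum_{i>k}|\tilde x_i^\top V_{i-1}^{-1}v|\le\sqrt{2\rho^2\tau+8\Lambda}$. Multiply by $|\zeta_k|$ and sum over $k$.
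\end{proof}

\subsection{Instantaneous Regret Bound}

In round $t$, let $\theta(a)=\langle\tilde x_t,\mu_a\rangle$. Let $g_{j,a}=\tilde x_t^\top V_{j,a}^{-1}\sum_kw_k\tilde x_k\zeta_k$, where $k$ runs over the earlier updates of $(j,a)$. Then
\[
\hat r_{j,a}-\theta(a)-g_{j,a}=\tilde x_t^\top V_{j,a}^{-1}\Big(\sum_kw_k\tilde x_k\omega_k-\mu_a\Big).
\]
Apply Lemma~\ref{lem:aps} to each pair with $\delta=1/(KLT)$. Take $X_k=\sqrt{w_k}\,\tilde x_k$ and $\eta_k=\sqrt{w_k}\,\omega_k$ in its update rounds, and zero otherwise. With probability at least $1-1/T$, in all rounds and for all pairs,
\begin{equation}\label{eq:conf}
|\hat r_{j,a}-\theta(a)-g_{j,a}|\le\kappa b_{j,a}.
\end{equation}
Let $B_{t,j}$ and $\Gamma_{t,j}$ be the maxima of $b_{j,a}$ and $|g_{j,a}|$ over $a\in\Acal_j$ in round $t$.

\begin{proposition}\label{prop:inst}
If \eqref{eq:conf} holds and $J_t=j+1\ge1$, then
\[
\max_a\theta(a)-\theta(a_t)\le4\kappa B_{t,j}+2\sum_{i<L}\Gamma_{t,i}.
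\]
\end{proposition}

\begin{proof}
Drop the index $t$, and let $\theta_i^*=\max_{a\in\Acal_i}\theta(a)$. By \eqref{eq:conf}, every $a\in\Acal_i$ satisfies
\[
-\Gamma_i\le\hat r_{i,a}+\kappa b_{i,a}-\theta(a)\le\Gamma_i+2\kappa B_i,\qquad
-\Gamma_i-2\kappa B_i\le\hat r_{i,a}-\kappa b_{i,a}-\theta(a)\le\Gamma_i .
\]
The arm $a'$ with the largest lower bound always survives to $\Acal_{i+1}$. If the best arm of $\Acal_i$ is eliminated, then $\theta_i^*-\Gamma_i<\theta(a')+\Gamma_i$. In either case $\theta_i^*-\theta_{i+1}^*\le2\Gamma_i$.

Since $a_t\in\Acal_{j+1}$, its upper bound in layer $j$ is at least the lower bound of the best arm of $\Acal_j$. Hence $\theta_j^*-\theta(a_t)\le2\Gamma_j+4\kappa B_j$. Add the previous inequality for all $i<j$.
\end{proof}

\subsection{Total Regret Bound}

The number of updates of $(j,a)$ is at most the number $\bar\tau$ of rounds with $(J_t,U_t)=(j,a)$. This count is binomial with mean $n_j$. Given that a particular round is counted, its mean is at most $1+n_j$. The draws $(J_t,U_t)$ are independent of the sequence $(\bar\zeta_t)$. Proposition~\ref{prop:reg} and Jensen's inequality therefore give
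\[
\E\sum_{\text{updates}}b_i\le3\sqrt{\Lambda(1+n_j)}\le3\sqrt{2\Lambda p_jT},\qquad
\E\sum_{\text{updates}}|g_i|\le\frac{p_j}K\sqrt{10\Lambda}\,(\Ecal+3).
\]

The sets, widths and biases of round $t$ are determined before $(J_t,U_t)$ is drawn. Each pair $(j,a)$ with $a\in\Acal_j$ is then updated with probability $p_j/K$. Bounding a maximum over arms by a sum, we obtain
\[
\sum_t\E B_{t,j}\le3K^2\sqrt{2\Lambda T/p_j},\qquad \sum_t\E\Gamma_{t,j}\le K\sqrt{10\Lambda}\,(\Ecal+3).
\]

The true regret of round $t$ exceeds $\max_a\theta(a)-\theta(a_t)$ by at most $2\|\varepsilon_t\|+2/T$. We bound the latter gap by $2$ when $J_t=0$ or \eqref{eq:conf} fails, and by Proposition~\ref{prop:inst} otherwise. This yields
\begin{align*}
\E\Rcal(T)&\le2\Ecal+4+2Tp_0+4\kappa\sum_{j<L}p_{j+1}\sum_t\E B_{t,j}+2\sum_{j<L}\sum_t\E\Gamma_{t,j}\\
&\le2\Ecal+4+2\sqrt T+24\kappa LK^2\sqrt{2\Lambda T}+2LK\sqrt{10\Lambda}\,(\Ecal+3).
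\end{align*}
Since $\kappa\sqrt\Lambda=O(d\ln(KT))$, this is the stated regret bound.

It remains to count bits. We have $\rho_j\ge T^{-1/2}$ and $b_{j,a}\le1$, so every weight is a power of two that is at least $1/T$. Each stored entry is thus an integer multiple of $2^{-\lceil\log_2T\rceil}(dT)^{-2}$ of magnitude at most $2T^2$. There are $KL(d^2+d)$ entries, and each takes $O(\ln(dT))$ bits.\qed

\section{Proofs of Propositions~\ref{prop:exp4} and~\ref{prop:coverage}}

\begin{proof}[Proof of Proposition~\ref{prop:exp4}]
Choose net points with $\|\theta_a-\mu_a\|\le1/T$. Then $|\langle\hat x_t,\theta_a\rangle-\langle x_t,\mu_a\rangle|\le\|\varepsilon_t\|+1/T$, so the corresponding policy has expected regret at most $2\Ecal+2$. Clipping changes each expected reward by at most $\E(|\omega_t|-\sqrt{2\ln T})_+\le1/T$. Condition on the contexts, estimates and noises, rescale the clipped rewards to $[0,1]$, and apply Lemma~\ref{lem:exp4} with $\ln M\le Kd\ln(3T)$. This gives
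\[
\E\Rcal(T)\le2\big(1+\sqrt{2\ln T}\big)K\sqrt{2dT\ln(3T)}+2\Ecal+4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coverage}]
By orthogonality of characters, $\E\hat x_t\hat x_t^\top$ is diagonal with entries $1/(8N)$ and $1/(8(d-N))$. The law of $\hat x_t$ is also invariant under negation. Thompson sampling chooses its arm by the sign of $\langle\hat x_t,v\rangle$, where, given the past, $v$ is a nondegenerate Gaussian vector independent of $\hat x_t$. So each arm is almost surely chosen on exactly one of $\pm\hat x_t$, and
\[
\E\big[\hat x_t\hat x_t^\top\mathbf 1(a_t=a)\mid\text{past}\big]=\tfrac12\E\hat x_t\hat x_t^\top\succeq I/(16d).
\]
By Lemma~\ref{lem:tropp}, both arms satisfy $\hat B_a(t)\succeq tI/(32d)$ except with probability $2de^{-(t-1)/(128d)}$. For a suitable $b^\delta=O(d\ln(d/\delta))$ with $b^\delta\ge32d$, this probability is at most $\delta/(2t^2)$ for all $t\ge b^\delta$. For $t<b^\delta$, we have $\|\hat B_a^{-1}(t)\|\le1\le b^\delta/t$.
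\end{proof}

\end{document}
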